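# The Optimal Trade-off Between Distortion and De-anonymization in Correlated Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph matching thresholds determine when an anonymized graph can be re-identified after memoryless noise is applied to its edges. A publisher, however, may perturb its graph in any way it likes. We determine the least distortion, over all mechanisms, at which a computationally unbounded attacker holding a correlated labeled graph identifies at most a given fraction of the vertices. Exact asymptotic formulas are derived for correlated Erdős–Rényi graphs with finite edge alphabets, fixed marginals and a full-rank joint edge distribution. They cover both constant correlation and the critical window around the matching threshold. If the identified fraction is limited in expectation, a random choice among $k$-automorphism mechanisms and memoryless noise is optimal. If it is limited with high probability, merging vertices into supernodes, combined with memoryless noise, is optimal. Above the critical window, noise in the attacker's graph is of no benefit to the publisher. Both formulas are extended to sparse graphs of diverging average degree when the attacker sees a constant fraction of the edges. For binary graphs with independent edges of non-vanishing variance, including dense block models, we also find the optimal identified fraction up to a constant factor as it tends to zero, down to polylogarithmically many vertices at constant correlation.

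## I. Introduction

Removing the names from a social network does not protect its members, since the network can be aligned with a second, public one [2]. Publishers therefore also alter edges. The resulting design problem is to find how many edges must be altered, and in what way, to keep a given fraction of the users anonymous.

The graph matching literature answers this question for memoryless alterations. After the early results in [3], [4], Shirani, Garg and Erkip [1] studied general edge alphabets through the typicality of permuted sequences. They showed that matching almost all of $n$ vertices requires an edge mutual information of at least $(2-o(1))\ln n/n$. Wu, Xu and Yu [5] proved that this value is a sharp all-or-nothing threshold for Gaussian and dense binary graphs. Partial recovery in sparse graphs was studied in [6], [7], and consequences for privacy under random edge noise in [8], [9]. Matching under adversarial corruption of a subset of the vertices was considered in [10], [11].

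The database literature proposes mechanisms of a different kind. The $k$-automorphism method [12] edits the graph until it is symmetric, and the method of [13] merges vertices into supernodes. These alterations depend on the graph, so the thresholds above do not apply to them. Random graphs are known to be far from symmetric [14]. This does not settle the problem, because a mechanism only has to confuse the attacker, and its output need not be symmetric. To our knowledge, the optimum over all mechanisms has not been determined for any correlated random graph model.

The choice of mechanism matters. Suppose the attacker has a copy of $G(n,1/2)$ with constant correlation. If the publisher flips 49% of the vertex pairs independently, almost every user is still identified [5]. By changing 25% of the pairs in a coordinated way, it can reduce the expected identified fraction to $1/3$. We prove that no mechanism does better, however small the constant correlation is.

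Our contributions are the following.

- For correlated Erdős–Rényi graphs with fixed marginals and a full-rank edge distribution, we find the exact trade-off between distortion and the expected identified fraction (Theorem 1). The matching threshold is its zero-distortion case.
- In the same model, we find the exact trade-off when the identified fraction must be small with high probability (Theorem 2).
- We derive both trade-offs for sparse graphs with diverging average degree and a constant sampling rate, including the erasure model of [1] (Theorem 3).
- For any binary graph with independent edges, we show that retaining covariance $\rho$ exposes a fraction at least about $\rho^2$ of the users. This holds to within a polylogarithmic factor of the matching threshold (Theorem 4).

The attacks in our converse results are not claimed to be efficient.

Sections II and III give the notation and the model. Section IV develops the concentration tools. Section V treats Erdős–Rényi graphs, and Section VI treats graphs with community structure. Section VII presents the main converse inequality, and Section VIII concludes.

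## II. Notation

We write $[n]=\{1,\dots,n\}$, $N=\binom n2$ and $t^+=\max(t,0)$. The published graph has a vertex set $\mathcal V$ of size $n$. A *labeling* is a bijection $\pi:\mathcal V\to[n]$. The letter $e$ denotes an unordered pair of vertices, $f$ an unordered pair of labels, and $\pi e$ the image of $e$. The total mass of a nonnegative vector $w$ is $|w|$. The entrywise inner product of two arrays is $\langle\cdot,\cdot\rangle$. The symbol $o_\delta(1)$ denotes a quantity that tends to zero with $\delta$, uniformly in $n$.

## III. Problem Formulation

**Definition 1 (Correlated Pair).** Fix a distribution $P^*(x,y)=P_X(x)P_Y(y)(1+h_x(y))$ on a finite set $\mathcal X\times\mathcal Y$, with positive marginals $P_X$ and $P_Y$. We assume that the matrix $P^*$ has rank $|\mathcal X|\ge2$. The private graph $X$ and the attacker's graph $Y$ have i.i.d. edge pairs $(X_f,Y_f)$ with law
$$P_X(x)P_Y(y)\big(1+\theta h_x(y)\big),\qquad \theta=\theta_n\in(0,1].$$
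We assume that the following limit exists and is finite:
$$\kappa=\lim_{n\to\infty}\frac{4\ln n}{n\theta^2}.$$

For binary $X$, the rank condition says only that the edges are dependent. A fixed joint distribution has $\kappa=0$. Positive $\kappa$ is the *critical window*, in which the edge mutual information is of order $\ln n/n$. Norms and inner products of functions on $\mathcal Y$ are taken in $L^2(P_Y)$.

**Definition 2 (Mechanism).** Fix a finite alphabet $\mathcal Z$ and a function $d:\mathcal X\times\mathcal Z\to[0,1]$. A mechanism is any randomized map from $X$ to a pair $(Z,\sigma)$. Here $Z$ is the published graph on $\mathcal V$, with attributes in $\mathcal Z$, and $\sigma$ is its secret labeling. The mechanism does not observe $Y$. Its distortion is
$$D=\frac1N\,\mathbb E\sum_e d(X_{\sigma e},Z_e).$$

**Definition 3 (Attack).** An attack maps $(Y,Z)$ to a function $a:\mathcal V\to[n]$, which guesses a label for each vertex. The guesses need not be distinct, and the attack may depend on the mechanism. Let $\mathrm{ov}(a,\sigma)$ be the fraction of vertices at which $a$ and $\sigma$ agree. The *exposure* of the mechanism is $\max_a\mathbb E\,\mathrm{ov}(a,\sigma)$.

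**Definition 4 (Trade-off Functions).** For $\gamma\in[0,1]$, let $D_{\rm av}(\gamma)$ be the infimum of $\limsup D$ over sequences of mechanisms with exposure at most $\gamma+o(1)$. Let $D_{\rm hp}(\gamma)$ be the same infimum over sequences that satisfy
$$\max_aP\big(\mathrm{ov}(a,\sigma)>\gamma+\epsilon\big)\to0\quad\text{for every }\epsilon>0.$$

## IV. Mixtures of Permuted Sequences

A published graph that confuses the attacker must resemble several relabelings of $X$ at once. Collections of permuted sequences were analyzed in [1] by recording which permutations coincide at each index. We need a weighted form of this idea that is uniform over all distributions on labelings.

For a finite nonnegative vector $w$ and i.i.d. variables $X_i\sim P_X$, define
$$\phi(w)=\mathbb E\min_z\sum_iw(i)\,d(X_i,z),\qquad D_k=\mathbb E\min_z\frac1k\sum_{i=1}^kd(X_i,z).$$
Thus $D_k$ is the cost of representing $k$ independent edges by one symbol. The function $\phi$ is concave, positively homogeneous, and Lipschitz in $\ell_1$.

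**Lemma 1.** Sort the entries of $w$ as $w_{(1)}\ge w_{(2)}\ge\cdots$, pad with zeros, and set $\lambda_k(w)=k(w_{(k)}-w_{(k+1)})$. Then $\sum_k\lambda_k(w)=|w|$ and $\sum_k\lambda_k(w)/k=\max_i w(i)$. Moreover,
$$\phi(w)\ge\sum_k\lambda_k(w)D_k,\qquad \phi(w\otimes w')\ge\sum_{k,l}\lambda_k(w)\lambda_l(w')D_{kl}.$$

*Proof.* We have $w=\sum_k\lambda_k(w)u_k$, where $u_k$ is uniform on the $k$ heaviest points. The product $u_k\otimes u'_l$ is uniform on $kl$ points. Concavity and homogeneity make $\phi$ superadditive, which gives both inequalities. ∎

**Definition 5 (List System).** A list system of size $L$ is a family of labelings $\pi_1,\dots,\pi_L$. The list of a vertex $u$ is $\{\pi_1(u),\dots,\pi_L(u)\}$. For a labeling $\pi$, let $T_\pi$ be the set of vertices $u$ whose list contains $\pi(u)$, and put $\tau_\pi=|T_\pi|/n$. Pairs contained in $T_\pi$ are *listed*. The other pairs are *free*, and they form the set $\mathcal F_\pi$. For a distribution $\mu$ on labelings, define
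$$w_e(f)=\mu\{\pi:\ e\subseteq T_\pi,\ \pi e=f\}.\tag{1}$$

All but at most $L^2n$ pairs of vertices have disjoint lists.

**Lemma 2.** For each $\delta>0$ there is an $L$ such that the following holds with probability $1-e^{-\Omega(n^2)}$ over $X$. Every graph $Z$ has a list system of size at most $L$ such that, for all $\pi,x,z$,
$$\Big|\frac1N\sum_{e\in\mathcal F_\pi}\big(\mathbb 1(X_{\pi e}=x)-P_X(x)\big)\mathbb 1(Z_e=z)\Big|\le\delta.\tag{2}$$

**Lemma 3.** Fix $\delta>0$. With probability $1-e^{-\Omega(n^2)}$ over $X$, every list system and every $\mu$ satisfy
$$\frac1N\sum_e\min_z\sum_fw_e(f)\,d(X_f,z)\ \ge\ \frac1N\sum_e\phi(w_e)-\delta.\tag{3}$$

*Proofs.* Appendix A.

## V. Anonymizing Erdős–Rényi Graphs

### A. The Mechanisms

Each mechanism below builds a graph $Z^0$ on $[n]$, draws $\sigma$ uniformly and independently, and publishes $Z_e=Z^0_{\sigma e}$.

*Symmetrization* is the $k$-automorphism idea of [12]. Let $\alpha$ be a permutation of $[n]$ whose cycles have length $k$, except for at most one shorter cycle. The pairs joining two different $k$-cycles fall into $\alpha$-orbits of size $k$. On each such orbit, set $Z^0$ equal to a single symbol of least total distortion. Give all remaining pairs one fixed symbol.

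**Proposition 1.** Symmetrization has exposure at most $\lceil n/k\rceil/n$. For fixed $k$, its distortion tends to $D_k$.

*Proof.* Since $Z^0$ is $\alpha$-invariant, $(Y,Z,\sigma)$ and $(Y,Z,\alpha\sigma)$ have the same law. Hence each cycle contributes at most one correct guess in expectation. Only $O(kn)$ pairs receive the fixed symbol. ∎

*Memoryless noise* passes each edge through a test channel. For a nonnegative matrix $Q$ on $\mathcal X\times\mathcal Z$, let
$$J(Q)=\sum_zQ(z)\Big\|\sum_xQ(x|z)h_x\Big\|^2,\qquad R(t)=\min\big\{\langle d,Q\rangle:\ Q_X=P_X,\ J(Q)\le t\big\}.$$
Under the test channel $Q$, a published edge and the attacker's edge have mutual information $\theta^2J(Q)/2+O(\theta^3)$. In the critical window, $R(\kappa)$ is therefore the cost of reducing this information to $2\ln n/n$.

The function $J$ is continuous and convex (see (11)), so $R$ is nonincreasing, convex and continuous on $[0,\infty)$. By the rank condition, $J(Q)=0$ only for product distributions. Hence $R(0)=\min_z\mathbb E\,d(X_1,z)=\lim_kD_k$.

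*Clustering* combines the supernodes of [13] with memoryless noise. Let $\lambda=(\lambda_k)_{k\ge0}$ be a finitely supported probability vector. For each $k\ge1$, form $\lfloor\lambda_kn/k\rfloor$ blocks of $k$ labels, all disjoint. Let $U$ be the set of remaining labels.

- All pairs between two given blocks receive a single symbol of least total distortion.
- Pairs inside a block receive a fixed symbol.
- Pairs meeting $U$ pass independently through a test channel $Q$.

**Proposition 2.** Let $\tau=1-\lambda_0$, and suppose that $J(Q)<\kappa/(1+\tau)$ or $J(Q)=0$. The distortion of clustering tends to $(1-\tau^2)\langle d,Q\rangle+\sum_{k,l\ge1}\lambda_k\lambda_lD_{kl}$. For every $\epsilon>0$,
$$\max_aP\Big(\mathrm{ov}(a,\sigma)>\sum_{k\ge1}\frac{\lambda_k}k+\epsilon\Big)\to0.$$

*Proof.* Appendix B.

### B. The Optimal Trade-offs

Let $\Lambda(\gamma)$ be the set of finitely supported probability vectors $(\lambda_k)_{k\ge0}$ with $\sum_{k\ge1}\lambda_k/k\le\gamma$. Put
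$$r(\tau)=(1-\tau^2)\,R\Big(\frac{\kappa}{1+\tau}\Big).$$

**Theorem 1.** In the model of Definition 1, for every $\gamma\in[0,1]$,
$$D_{\rm av}(\gamma)=\inf_{\lambda\in\Lambda(\gamma)}\Big\{\lambda_0R(\kappa)+\sum_{k\ge1}\lambda_kD_k\Big\}.\tag{4}$$

**Theorem 2.** In the model of Definition 1, for every $\gamma\in[0,1]$,
$$D_{\rm hp}(\gamma)=\inf_{\lambda\in\Lambda(\gamma)}\Big\{r(1-\lambda_0)+\sum_{k,l\ge1}\lambda_k\lambda_lD_{kl}\Big\}.\tag{5}$$

*Proofs.* Appendix D.

The function (4) is the lower convex envelope of the points $(0,R(\kappa))$ and $(1/k,D_k)$, $k\ge1$. When $\kappa=0$, neither formula involves the channel from $X$ to $Y$. An attacker with a very noisy graph then forces the same distortion as one who holds $X$ itself.

**Example 1.** Let the edges be uniform signs, let $Y_f$ be a symmetric noisy copy of $X_f$ with correlation $\theta$, and let $d$ be the Hamming distortion. Write $S_k$ for a sum of $k$ uniform signs. Then
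$$R(\kappa)=\tfrac12(1-\sqrt\kappa)^+,\qquad D_k=\tfrac12\big(1-\mathbb E|S_k|/k\big).$$
Take $\kappa=0$. We have $|s|\le(s^2+3)/4$ for odd $s$, and $\mathbb E|S_{2m}|=\mathbb E|S_{2m-1}|$. Therefore $D_k\ge\frac38(1-1/k)$, with equality at $k=1$ and $k=3$. It follows that
$$D_{\rm av}(\gamma)=\tfrac38(1-\gamma),\qquad \tfrac13\le\gamma\le1.$$
As $\gamma\to0$, the estimate $\mathbb E|S_k|\sim\sqrt{2k/\pi}$ and the inequality $\sum_{k\ge1}\lambda_k/\sqrt k\le\sqrt\gamma$ give
$$1-2D_{\rm av}(\gamma)\sim\sqrt{2\gamma/\pi},\qquad 1-2D_{\rm hp}(\gamma)\sim\gamma\sqrt{2/\pi}.$$

**Remark 1.** For Hamming distortion, (4) vanishes identically if $\kappa\ge\sum_xP_X(x)\|h_x\|^2$. Otherwise it is positive for all $\gamma<1$. This dichotomy is the threshold $2\ln n/n$ of [1], [5].

**Remark 2.** Keeping the mechanism secret does not improve (4). The converse proof applies along every subsequence. So if $D<D_{\rm av}(\gamma)$ and $n$ is large, every mechanism of distortion at most $D$ has exposure above $\gamma$. These mechanisms form a polytope. By the minimax theorem, one randomized attack achieves expected overlap at least $\gamma$ against all of them.

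**Remark 3.** The rank condition cannot be dropped. Let each $X_f$ consist of two uniform bits, let $Y_f$ be the first, and use the average Hamming distortion. Symmetrizing only the first bit gives exposure $1/3$ at distortion $1/8$, whereas (4) would give $1/6$.

### C. Sparse Graphs and the Erasure Model

Now let $X\sim G(n,p)$, with $p\to0$ and $np\to\infty$. The edge pairs are i.i.d., with
$$P(Y_f=1\mid X_f=1)=s,\qquad P(Y_f=1\mid X_f=0)=O(p),$$
for a fixed $s\in(0,1]$. This includes the erasure model of [1] and the subsampling model of [3]. The published graph is binary. Deleting an edge costs $1$, and inserting one costs a fixed $b>0$. The distortion is the expected cost divided by $Np$.

**Theorem 3.** In this model, (4) and (5) hold with $R\equiv1$ and $D_k=\min\{1,b(k-1)\}$. In particular, for the edit distance ($b=1$),
$$D_{\rm av}(\gamma)=1-\gamma,\qquad D_{\rm hp}(\gamma)=1-\gamma^2.$$

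*Proof.* Appendix E.

Under the edit distance, no mechanism improves on withholding data. To protect half of the users with high probability, the number of edits must be asymptotically at least three quarters of the number of edges.

## VI. Graphs with Community Structure

We next allow arbitrary edge probabilities and let the exposure vanish with $n$. Let the $X_f\in\{\pm1\}$ be independent with arbitrary known means, as in a stochastic block model. Let $Y_f$ be $X_f$ times an independent sign of mean $\theta\in(0,1]$. Put $\xi=X-\mathbb EX$. For a mechanism with $Z_e\in[-1,1]$, define the *retained covariance*
$$\rho=\frac1N\,\mathbb E\sum_eZ_e\,\xi_{\sigma e}.$$
It measures what the publication says about the actual edges beyond their probabilities. In Example 1, $\rho=1-2D$.

**Theorem 4.** (i) There is an absolute constant $C$ such that, for all $n\ge2$, every mechanism with exposure $\gamma$ satisfies
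$$\rho\le\sqrt\gamma+\frac{C}{\sqrt n}\Big(\ln^2n+\frac{\sqrt{\ln n}}{\theta}\Big).$$
(ii) Suppose that $\operatorname{Var}X_f\ge v$ for all $f$, with $v>0$ fixed. If $\rho\to0$ and $n\rho^2\to\infty$, some mechanism retains covariance at least $\rho$ with exposure at most $(1+o(1))\,\pi\rho^2/(2v)$.

*Proof.* Appendix F.

For fixed $\theta$ and $v$, the least expected number of identified users is therefore of order $n\rho^2$ whenever $\ln^4n\ll n\rho^2\ll n$.

## VII. Converse Results

The lower bounds in Theorems 1 and 2 both follow from one inequality.

**Proposition 3.** In the model of Definition 1, for each $\epsilon>0$ there is an $L$ such that the following holds for all large $n$ and every mechanism. Let $\mu$ be the conditional law of $\sigma$ given $(Y,Z)$. There is a list system of size at most $L$, determined by $(X,Z)$, such that
$$D\ \ge\ \mathbb E\Big[\frac1N\sum_e\phi(w_e)+\int r(\tau_\pi)\,d\mu(\pi)\Big]-\epsilon.\tag{6}$$

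The proof is in Appendix C, and we outline it here. The attacker can estimate the distortion without bias. A labeling drawn from $\mu$ must therefore appear, on average, as faithful as the true one.

It can appear faithful in two ways. On listed pairs it may really be correlated with $X$. One published symbol must then serve all competing labelings, which costs $\phi(w_e)$. On free pairs it can only fit the noise in $Y$. Its ability to do so is limited by the entropy $(1-\tau_\pi)n\ln n$ of the unlisted labels, which leads to $r(\tau_\pi)$. The two effects cannot add on the same pair, because the listed labels have entropy only $O(n)$.

## VIII. Conclusion

We have determined the cost of anonymizing correlated Erdős–Rényi graphs over all mechanisms, for full-rank dense models and for sparse models of diverging degree. Together with memoryless noise, symmetrization is optimal for the average criterion and clustering is optimal for the high-probability criterion. The exact curves for rank-deficient side information, block models and bounded average degree are not determined here.

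## Appendix A: Proofs of Lemmas 2 and 3

**Lemma 2.** The argument is of the same type as the Johnson bound in list decoding. Put $\xi^x_f=\mathbb 1(X_f=x)-P_X(x)$. Given $x$, labelings $\pi,\pi'$ and sets $T,T'\subseteq\mathcal V$, consider
$$\sum\big\{\xi^x_{\pi e}\,\xi^x_{\pi'e}\ :\ e\not\subseteq T,\ e\not\subseteq T',\ \pi e\ne\pi'e\big\}.$$
This sum has mean zero, and each $X_f$ enters at most two terms. There are $e^{O(n\ln n)}$ such sums. By McDiarmid's inequality, with probability $1-e^{-\Omega(n^2)}$ they are all at most $\delta^2N/4$ in absolute value.

Fix $Z$ and start with the empty list system. While some $(\pi,x,z)$ violates (2), record the vector $v=\pm(\xi^x_{\pi e}\mathbb 1(e\in\mathcal F_\pi))_e$, and then add $\pi$ to the system. The sign is chosen so that $\sum_ev_e\mathbb 1(Z_e=z)>\delta N$.

Suppose $\pi'$ was added before $\pi$. If $e$ was free for $\pi$ and $\pi e=\pi'e$, then the two labelings exchange the ends of $e$. This happens for at most $n/2$ pairs. So, for large $n$, two vectors recorded with the same $(x,z)$ have inner product at most $\delta^2N/2$.

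If there are $m$ such vectors, the Cauchy–Schwarz inequality applied to their sum gives $m^2\delta^2\le m+m^2\delta^2/2$. The procedure therefore stops within $2|\mathcal X||\mathcal Z|/\delta^2$ steps. ∎

**Lemma 3.** We prove (3) for every distribution on pairs $(\pi,T)$, with $T$ in place of $T_\pi$ in (1). Fix $m\ge(2|\mathcal Z|/\delta)^2$.

First consider the empirical distribution of $m$ given pairs. The left side of (3) has mean $\frac1N\sum_e\phi(w_e)$. Since $\sum_ew_e(f)\le1$, changing one $X_f$ changes it by at most $1/N$. McDiarmid's inequality and a union bound over $(n!\,2^n)^m$ choices give (3), with error $\delta/2$, for all these distributions simultaneously.

Now fix such an $X$ and an arbitrary distribution. Draw $m$ independent samples from it, and let $\hat w_e$ be the resulting weights. By concavity, the left side of (3) for $w$ is at least its average for $\hat w$. An average of $m$ i.i.d. variables in $[0,1]$ has mean absolute deviation at most $m^{-1/2}$. Applying this for each $z$ inside the definition of $\phi$ gives $\mathbb E\phi(\hat w_e)\ge\phi(w_e)-|\mathcal Z|m^{-1/2}$. ∎

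## Appendix B: Proof of Proposition 2

The distortion follows from the definition of $D_{kl}$. For privacy we adapt the truncated second moment method of [16].

Reveal to the attacker the preimage under $\sigma$ of each block, and hence also $\mathcal U=\sigma^{-1}(U)$. The restriction $\sigma_B$ of $\sigma$ to $\mathcal V\setminus\mathcal U$ is then uniform within each block, independently. The restriction $\sigma_U$ to $\mathcal U$ is uniform and independent of $\sigma_B$. The observations on pairs avoiding $U$ are independent of these restrictions and of all other observations, so they can be discarded.

Let $P_0$ be the law under which the remaining entries of $Y$ and $Z$ have their true marginals, but are mutually independent and independent of $\sigma$. With respect to $P_0$, the true law $P$ has density
$$W_\sigma=\prod_{e\cap\mathcal U\ne\emptyset}\big(1+\theta\ell(Y_{\sigma e},Z_e)\big),\qquad \ell(y,z)=\sum_xQ(x|z)h_x(y).$$
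The kernel $\ell$ is centered in each argument and has second moment $J=J(Q)$.

Let $\overline W$ be the average of $W_{\sigma'}$ over all $\sigma'$ with $\sigma'_B=\sigma_B$. This is the density of the pair consisting of $\sigma_B$ and the observations. Put $j_0=n/\ln^2n$. Write $\overline W=\overline W_<+\overline W_\ge$, according to whether $\sigma'_U$ and $\sigma_U$ agree at fewer than $j_0$ vertices or not. We claim that there is an event $\mathcal G$ with $P(\mathcal G)\to1$ and
$$\mathbb E[\mathbb 1_{\mathcal G}\overline W_<]\le e^{o(n)},\qquad \mathbb E[\mathbb 1_{\mathcal G}\overline W_\ge]\to0.\tag{7}$$
This is immediate if $J=0$. Otherwise $\theta^2=\Theta(\ln n/n)$, and $J(1+\tau)/\kappa=1-2\eta$ for some $\eta>0$.

*Truncation.* For $A\subseteq\mathcal U$ of size $j$, let $\mathcal E_A$ be the set of pairs with one end in $A$ and the other in $A\cup(\mathcal V\setminus\mathcal U)$. Then $|\mathcal E_A|\le jn(1+\tau+o(1))/2$. Under $P$, the logarithms of the factors of $W_\sigma$ are independent, of size $O(\theta)$, and of mean $(1+o(1))\theta^2J/2$. Their sum over $\mathcal E_A$ thus has mean at most $(1-2\eta+o(1))j\ln n$.

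By Hoeffding's inequality, this sum exceeds $(1-\eta)j\ln n$ with probability $e^{-\Omega(j\ln n)}$. For $j\ge j_0$ there are only $e^{O(j\ln\ln n)}$ sets $A$. Let $\mathcal G$ be the event that no set of size at least $j_0$ has such an excess. Then $P(\mathcal G)\to1$.

*Second moment.* Fix $\sigma,\sigma'$ with $\sigma_B=\sigma'_B$, and let $A$, of size $j$, be their agreement set in $\mathcal U$. Under $P_0$, the product $W_\sigma W_{\sigma'}$ splits into independent factors, one for each cycle of $\sigma^{-1}\sigma'$ acting on pairs. The factor of a cycle of length $m$ has expectation
$$1+\theta^{2m}\operatorname{tr}(\ell\ell^*)^m\le1+(\theta^2J)^m.$$
Outside $\mathcal E_A$ there are at most $n/2$ cycles of length one. All cycles outside $\mathcal E_A$ therefore contribute at most $\exp O(n\theta^2+n^2\theta^4)=e^{O(\ln^2n)}$.

If $j<j_0$, the pairs in $\mathcal E_A$ contribute $e^{O(jn\theta^2)}=e^{o(n)}$. If $j\ge j_0$, then on $\mathcal G$ one copy of the product over $\mathcal E_A$ is at most $n^{(1-\eta)j}$, and the other copy has expectation one. A uniform $\sigma'_U$ has exactly $j$ agreements with probability at most $1/j!$. Since $n^{(1-\eta)j}/j!\le n^{-\eta j/2}$ for $j\ge j_0$, (7) follows.

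*Vertices in $\mathcal U$.* We have $P(\overline W<t)\le t$ for all $t>0$. So (7) gives $\overline W_\ge/\overline W\to0$ in probability. Thus, even given $\sigma_B$, a posterior sample agrees with $\sigma_U$ at $o(n)$ vertices in expectation. If $p_u$ is the posterior law of $\sigma(u)$, this says that $\mathbb E\sum_{u\in\mathcal U}\|p_u\|_2^2=o(n)$. Since $\max_ip_u(i)\le\|p_u\|_2$, the Cauchy–Schwarz inequality shows that every attack identifies $o(n)$ of these vertices in expectation.

*Vertices in blocks.* Under $P_0$, given the observations, the numbers of correct guesses in different blocks are independent, bounded, and of mean at most one. Their sum exceeds $n(\sum_{k\ge1}\lambda_k/k+\epsilon/2)$ with probability $e^{-\Omega(n)}$, uniformly over attacks. By (7), $\overline W\le e^{o(n)}$ with $P$-probability tending to one. The same event therefore has $P$-probability $o(1)$. ∎

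## Appendix C: Proof of Proposition 3

Fix a small $\delta>0$. When $X$ satisfies the conclusions of Lemmas 2 and 3, take the list system of Lemma 2. Otherwise take the empty one. Constants in $O(\delta)$ do not depend on $L$.

**Step 1: Estimated types.** We invert the channel, as in universal denoising [15]. Let $H$ be the span of the functions $h_x$, all of which are centered. By the rank condition, the only linear relation among them, up to scaling, is $\sum_xP_X(x)h_x=0$. So there is a unique $\eta_x\in H$ with $\langle h_{x'},\eta_x\rangle=\mathbb 1(x'=x)-P_X(x)$ for all $x'$. Put $\psi_x=P_X(x)+\eta_x/\theta$. Then
$$\mathbb E[\psi_x(Y_f)\mid X_f]=\mathbb 1(X_f=x),\qquad\sum_x\psi_x=1,\qquad\sum_x\langle h_x,g\rangle\psi_x=g/\theta\quad(g\in H).\tag{8}$$
The last two identities are checked by taking inner products of $\sum_x\eta_x$ and $\sum_x\langle h_x,g\rangle\eta_x$ with each $h_{x'}$.

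For a set $\mathcal F$ of pairs, define
$$Q_{\pi,\mathcal F}(x,z)=\frac1N\sum_{e\in\mathcal F}\mathbb 1(X_{\pi e}=x,Z_e=z),\qquad \widehat Q_{\pi,\mathcal F}(x,z)=\frac1N\sum_{e\in\mathcal F}\psi_x(Y_{\pi e})\mathbb 1(Z_e=z).$$
Given $(X,Z,\sigma)$, the $Y_f$ are independent. For fixed $\pi$ and $\mathcal F$, Hoeffding's inequality gives
$$P\big(\|\widehat Q_{\pi,\mathcal F}-Q_{\pi,\mathcal F}\|_\infty>\delta/2\ \big|\ X,Z,\sigma\big)\le e^{-\Omega(\theta^2n^2)}.\tag{9}$$
Since $\kappa<\infty$, this permits a union bound over $e^{O(n)}$ choices. If $\kappa=0$, it permits $e^{O(n\ln n)}$ choices.

**Step 2: Passing to the posterior.** Let $\Delta(\pi)=\langle d,\widehat Q_{\pi,\mathcal F}\rangle$, with $\mathcal F$ the set of all pairs. This is a function of $(Y,Z,\pi)$. By (8),
$$D=\mathbb E\,\Delta(\sigma)=\mathbb E\int\Delta\,d\mu.\tag{10}$$

Call $\pi$ *plausible* if the following holds for every $T\subseteq\mathcal V$, with $\mathcal F=\{e:e\not\subseteq T\}$. The matrix $\widehat Q_{\pi,\mathcal F}$ is entrywise within $\delta$ of a nonnegative matrix whose $\mathcal X$-marginal is $(1-|T|^2/n^2)P_X$.

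The true labeling is plausible with probability $1-O(e^{-n})$. Indeed, apply (9) with $\pi=\sigma$, apply Hoeffding's inequality to the type of $X$ outside each set of labels, and take a union bound over $2^n$ sets. Plausibility depends only on $(Y,Z,\pi)$, so the implausible labelings have expected $\mu$-mass $O(e^{-n})$.

All estimated types are $O(1/\theta)=O(\sqrt n)$. We may therefore ignore exceptional events of probability $O(e^{-n})$ in (10). We now split $\Delta$ into its listed and free parts.

**Step 3: Listed pairs.** Given $(X,Z)$, there are at most $(L+1)^n$ possibilities for $T_\pi$ together with the restriction of $\pi$ to it. By (9), simultaneously for all $\pi$, the listed part of $\Delta(\pi)$ is at least
$$\frac1N\sum_{e\subseteq T_\pi}d(X_{\pi e},Z_e)-O(\delta).$$
The $\mu$-average of this sum is $\frac1N\sum_e\sum_fw_e(f)d(X_f,Z_e)$. By Lemma 3, it is at least $\frac1N\sum_e\phi(w_e)-\delta$.

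**Step 4: Free pairs.** Let $g=(g_z)_{z\in\mathcal Z}$ range over families in the convex hull of the $h_x$. Completing the square shows that, for $Q\ge0$,
$$J(Q)=\max_gJ_g(Q),\qquad J_g(Q)=\sum_{x,z}Q(x,z)\big(2\langle h_x,g_z\rangle-\|g_z\|^2\big).\tag{11}$$
Fix a finite $\delta$-net of such families. We claim that, with probability $1-O(e^{-n})$, every $g$ in the net and every $\pi$ satisfy
$$J_g(\widehat Q_{\pi,\mathcal F_\pi})\le(1-\tau_\pi)\kappa+O(\delta).\tag{12}$$
By (2) and the relation $\sum_xP_X(x)h_x=0$,
$$\frac1N\sum_{e\in\mathcal F_\pi}\langle h_{X_{\pi e}},g_{Z_e}\rangle=O(\delta).\tag{13}$$
If $\kappa=0$, then (9) applies to all $\pi$ at once, and (12) follows from (13).

If $\kappa>0$, then $\theta\to0$, and
$$K(x,z):=\ln\mathbb E\big[e^{\theta g_z(Y_f)}\mid X_f=x\big]=\theta^2\big(\langle h_x,g_z\rangle+\tfrac12\|g_z\|^2\big)+O(\theta^3).$$
Let $M_\pi=\sum_{e\in\mathcal F_\pi}\big(\theta g_{Z_e}(Y_{\pi e})-K(X_{\pi e},Z_e)\big)$. Given $(X,Z)$, the variable $e^{M_\pi}$ has mean one. At most $(L+1)^nn^{n-t}$ labelings have $|T_\pi|=t$. Markov's inequality and a union bound show that, with probability $1-O(e^{-n})$,
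$$M_\pi\le(1-\tau_\pi)\,n\ln n+n\ln(L+1)+2n\quad\text{for all }\pi.$$
On the other hand, (8) and (13) give
$$\frac{2M_\pi}{\theta^2N}=J_g(\widehat Q_{\pi,\mathcal F_\pi})+O(\delta)+O(\theta).$$
Since $2n\ln n/(\theta^2N)\to\kappa$, this proves (12).

Now let $\pi$ be plausible, and put $\tau=\tau_\pi$. Let $\widetilde Q\ge0$ be the approximation of $\widehat Q_{\pi,\mathcal F_\pi}$ given by plausibility. By (11) and (12), $J(\widetilde Q)\le(1-\tau)\kappa+O(\delta)$.

If $1-\tau^2\ge\sqrt\delta$, then $\widetilde Q/(1-\tau^2)$ is feasible in the definition of $R\big(\kappa/(1+\tau)+O(\sqrt\delta)\big)$. Otherwise $r(\tau)\le\sqrt\delta$, while $\langle d,\widetilde Q\rangle\ge0$. In both cases, uniform continuity of $R$ shows that the free part of $\Delta(\pi)$ is at least $r(\tau)-o_\delta(1)$.

Substituting Steps 3 and 4 into (10), and taking $\delta$ small, proves (6). ∎

## Appendix D: Proofs of Theorems 1 and 2

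Write $F_{\rm av}$ and $F_{\rm hp}$ for the right sides of (4) and (5).

**Achievability.** Proposition 2 and the continuity of $R$ give $D_{\rm hp}\le F_{\rm hp}$. For (4), draw an index $k$ from $\lambda$. If $k\ge1$, use symmetrization of order $k$. If $k=0$, use memoryless noise, which is the case $\lambda_0=1$ of Proposition 2. Even when $k$ is revealed, the exposure is at most $\sum_{k\ge1}\lambda_k/k+o(1)$.

**Right continuity.** Both $F_{\rm av}$ and $F_{\rm hp}$ are right continuous. For $\gamma>0$, take $\lambda\in\Lambda(\gamma+\epsilon)$, multiply each $\lambda_k$ with $k\ge1$ by $\gamma/(\gamma+\epsilon)$, and move the excess mass to $\lambda_0$. The result lies in $\Lambda(\gamma)$, and the objectives change by $o_\epsilon(1)$. For $\gamma=0$, the mass on $\{1,\dots,m\}$ is at most $m\epsilon$. The claim then follows from $D_k\to R(0)\ge R(\kappa)$ and $r(\tau)\ge(1-\tau^2)R(\kappa)$.

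**Converse for Theorem 1.** Apply Proposition 3, and put $m_u=\max_i\mu\{\pi(u)=i\}$. The exposure equals $\mathbb E\frac1n\sum_um_u$. If $u$ and $v$ have disjoint lists, then $\max_fw_{\{u,v\}}(f)\le\min(m_u,m_v)$.

Define $\lambda_k=\mathbb E\frac1N\sum_e\lambda_k(w_e)$ for $k\ge1$, and let $\lambda_0$ be the remaining mass. By Lemma 1,
$$\sum_{k\ge1}\frac{\lambda_k}k\le\gamma+o(1),\qquad\lambda_0=\mathbb E\int(1-\tau_\pi^2)\,d\mu+O(1/n).$$
Lemma 1 and (6) now give
$$D\ge\sum_{k\ge1}\lambda_kD_k+\lambda_0R(\kappa)-\epsilon-o(1).$$
Right continuity completes the proof.

**Converse for Theorem 2.** Apply Proposition 3 again, and let
$$q=\max_a\mu\{\pi:\mathrm{ov}(a,\pi)>\gamma+\epsilon\}.$$
The attacker can choose a maximizer, so the privacy requirement gives $\mathbb Eq\to0$.

Fix $(X,Y,Z)$ and draw $\pi\sim\mu$. Put $c_u=\pi(u)$ if $u\in T_\pi$, and $c_u=*$ otherwise. Each $c_u$ takes at most $L+1$ values. We use the conditioning argument of [17], [18]. For any vertices $u,v_1,\dots,v_m$, the chain rule gives
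$$\sum_{j=1}^mI(c_u;c_{v_j}\mid c_{v_1},\dots,c_{v_{j-1}})\le\ln(L+1).$$
Take $m\ge2\epsilon^{-2}\ln(L+1)$, average over independent uniform vertices, and apply Pinsker's inequality. This yields a set of at most $m$ vertices whose values $c_v$ partition the labelings into at most $(L+1)^m$ cells $C$, with the following property. Let $\mu_C$ be $\mu$ conditioned on $C$. Let $\epsilon_C$ be the $\ell_1$ distance, under $\mu_C$, between the law of $(c_u,c_v)$ and the product of its marginals, averaged over $u$ and $v$. Then
$$\sum_C\mu(C)\,\epsilon_C\le\epsilon.$$

Define $w^C_u(i)=\mu_C\{c_u=i\}$ for $i\in[n]$, and $\lambda^C_k=\frac1n\sum_u\lambda_k(w_u^C)$ for $k\ge1$. Let $\lambda_0^C$ be the remaining mass, and let $w^C_e$ be given by (1) for $\mu_C$.

When $u$ and $v$ have disjoint lists, $w^C_{\{u,v\}}$ is the law of $(c_u,c_v)$ restricted to $[n]^2$. Lemma 1 and the Lipschitz property of $\phi$ give
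$$\frac1N\sum_e\phi(w^C_e)\ge\sum_{k,l\ge1}\lambda^C_k\lambda^C_lD_{kl}-O(\epsilon_C)-O(L^2/n).$$
Under $\mu_C$, the variable $\tau_\pi$ has mean $1-\lambda^C_0$ and variance at most $\epsilon_C$. By concavity of $\phi$ and uniform continuity of $r$, the bracket in (6) is therefore at least
$$\sum_C\mu(C)\Big[r(1-\lambda_0^C)+\sum_{k,l\ge1}\lambda_k^C\lambda_l^CD_{kl}\Big]-o_\epsilon(1)-O(L^2/n).$$

If $\mu(C)\ge q/\epsilon$, then every $a$ has $\mu_C\{\mathrm{ov}(a,\pi)>\gamma+\epsilon\}\le\epsilon$. Its expected overlap under $\mu_C$ is thus at most $\gamma+2\epsilon$. Taking $a(u)$ to maximize $w^C_u$ shows that $\lambda^C\in\Lambda(\gamma+2\epsilon)$.

The other cells have total mass at most $(L+1)^mq/\epsilon$, which tends to zero in expectation. Hence $\liminf D\ge F_{\rm hp}(\gamma+2\epsilon)-o_\epsilon(1)$. Let $\epsilon\to0$. ∎

## Appendix E: Proof of Theorem 3

For achievability, use the mechanisms of Section V-A, with the non-edge as the fixed symbol and with no edges meeting $U$. A group of $k$ pairs contains exactly one edge with probability $(1+o(1))kp$, and more than one with probability $O(p^2)$. With exactly one edge, the best common symbol costs $\min\{1,b(k-1)\}$. The privacy arguments are those of Proposition 1 and of the case $J=0$ in Appendix B.

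For the converse, redefine
$$\phi(w)=|w|-\sum_f\big((1+b)w(f)-b|w|\big)^+.$$
This function is concave and positively homogeneous, and it equals $D_k$ at the uniform vector on $k$ points. It is Lipschitz in $\ell_1$, since at most $(1+b)/b$ summands are nonzero. So Lemma 1 and Appendix D apply once we prove (6) with $r(\tau)=1-\tau^2$.

**Two uniform estimates.** Our assumptions imply $np\ln(1/p)\gg\ln n$. Hence, for fixed $\delta>0$, a binomial variable $B$ of mean $O(n^2p^2)$ satisfies
$$P(B\ge\delta Np)\le(O(p)/\delta)^{\delta Np}=e^{-\omega(n\ln n)}.\tag{14}$$
With probability $1-o(1)$, the graph $X$ has the following two properties.

(a) For all labelings $\pi_1,\dots,\pi_4$, only $o(Np)$ ordered pairs $(u,v)$ make $\{\pi_1u,\pi_2v\}$ and $\{\pi_3u,\pi_4v\}$ two distinct edges of $X$.

To see this, note that each $X_f$ occurs in at most four of the indicators being counted. As in [1], we split the indicators into classes of independent variables, and seven classes suffice. Now apply (14) and a union bound.

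(b) For all $A,A'\subseteq[n]$, the number of ordered edges from $A$ to $A'$ is $p|A||A'|+o(Np)$.

This follows from Bernstein's inequality and a union bound, since $Np\gg n$.

**Estimated distortion.** Identify graphs with their edge sets, and write $X^\pi=\{e:X_{\pi e}=1\}$. Put
$$\Delta(\pi)=1+\frac{b|Z|-s^{-1}(1+b)|Z\cap Y^\pi|}{Np}.$$
Since $\mathbb E|Z\cap Y^\sigma|\ge s\,\mathbb E|Z\cap X^\sigma|$, we have $D\ge\mathbb E\int\Delta\,d\mu$. The negative part of $\Delta$ is $O(|Y|/(Np))$, which is bounded in $L^2$. Events of probability $o(1)$ may therefore be ignored, and we assume that $|X|$ and $|Y|$ are $O(Np)$.

There is then a constant $C_1$ such that $|Z|>C_1Np$ forces $\Delta\ge1$. In that case, the empty list system gives the required bound. Suppose from now on that $|Z|\le C_1Np$.

**Lists.** While some $\pi$ has $|Z\cap X^\pi\cap\mathcal F_\pi|>\delta Np$, record this set and add $\pi$ to the list system. By (a), the recorded subsets of $Z$ have pairwise intersections of size $o(Np)+n/2=o(Np)$. The procedure thus stops within $L=\lceil2C_1/\delta\rceil$ steps.

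With high probability given $(X,Z)$, the following hold for all $\pi$.

- By (14), the edges of $Y\setminus X$ contribute at most $\delta Np$ to $|Z\cap Y^\pi|$.
- The free pairs in $X^\pi$ contribute at most $\delta Np$.
- The listed pairs in $X^\pi$ contribute at most $s\sum_{e\subseteq T_\pi}Z_eX_{\pi e}+\delta Np$. This is Hoeffding's inequality with a union bound over $(L+1)^n$ restrictions.

Averaging over $\mu$ and optimizing each $Z_e$, we obtain
$$\int\Delta\,d\mu\ \ge\ 1-\frac1{Np}\sum_eG\Big(\sum_fw_e(f)X_f\Big)-O(\delta),\qquad G(t)=\big((1+b)t-b\big)^+.\tag{15}$$

**Listed pairs.** By (a), for all but $o(Np)$ pairs $e$, at most one edge of $X$ lies in the support of $w_e$. The sum in (15) is therefore $\sum_{e,f}X_fG(w_e(f))+o(Np)$. We show that $X_f$ can be replaced by $p$.

Let $A_{ui}$ be the event that $i$ is the first index with $\pi(u)=\pi_i(u)$, and set $X_{ll}=0$. Up to an error $O(L^2n)$ from intersecting lists, $\sum_{e,f}(X_f-p)G(w_e(f))$ is half the sum, over $i,j\le L$, of
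$$\sum_{u,v}\big(X_{\pi_i(u)\pi_j(v)}-p\big)\,G\big(\mu(A_{ui}\cap A_{vj})\big).$$
Replace $\mu$ by the empirical law of $m$ samples. Since $G$ is Lipschitz, this changes the expression by $O(Np/\sqrt m)$ in expectation. The new weights are constant on $4^m$ rectangles, so the new expression is $o(Np)$ by (b). Taking $m$ large in terms of $L$ and $\delta$ justifies the replacement, with error $\delta Np$.

Finally, $\sum_fG(w(f))\le|w|-\phi(w)$ whenever $|w|\le1$, and $\frac1N\sum_e|w_e|=\int\tau_\pi^2\,d\mu+O(1/n)$. Inserting these facts into (15) proves (6). ∎

## Appendix F: Proof of Theorem 4

**(i)** Let $P_\pi$ be the $N\times N$ permutation matrix with $(P_\pi\xi)_e=\xi_{\pi e}$, and let $\mathcal S$ be the convex hull of these matrices. We first show that
$$\mathbb E\sup_{S\in\mathcal S}\big(\|S\xi\|_2-\|S\|_F\big)=O(\sqrt n\ln^2n).\tag{16}$$
Add an independent scaled sign to each $\xi_f$ to raise its variance to one. By convexity, this can only increase the left side. So we may assume that the entries have variance one and are bounded by $3$.

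Let $\mathcal N(t)$ be the covering number of $\mathcal S$ in operator norm. By the matrix Hoeffding inequality [20], every $S\in\mathcal S$ is within $t$ of an average of $O(t^{-2}\ln n)$ matrices $P_\pi$. This is Maurey's sampling argument, and it gives $\ln\mathcal N(t)=O(t^{-2}n\ln^2n)$. For $t<n^{-2}$ we use the volume bound $\ln\mathcal N(t)\le N^2\ln(3/t)$. Hence
$$\int_0^1\sqrt{\ln\mathcal N(t)}\,dt=O(\Gamma),\qquad\Gamma=\sqrt n\ln^2n.$$

We use the following consequence of [19, Theorem 3.1] and Dudley's entropy bound. Suppose a set of matrices has operator norms at most $1$, Frobenius norms at most $j$, and entropy integral $O(\Gamma)$. Then, for $\xi$ as above and absolute constants $c_1,c_2>0$,
$$P\Big(\sup_S\big|\|S\xi\|_2^2-\|S\|_F^2\big|>c_1\Gamma(\Gamma+j)+t\Big)\le2\exp\Big(-c_2\min\Big\{\frac{t^2}{(\Gamma+j)^2},\,t\Big\}\Big).$$
Apply this to $\{S\in\mathcal S:\|S\|_F\le j\}$ for each $j\in[n]$, with $t=\Gamma(\Gamma+j)$. With probability at least $1-2ne^{-c_2\Gamma^2}$, every $S\in\mathcal S$ satisfies $\|S\xi\|_2\le\|S\|_F+O(\Gamma)$. Since $\|S\xi\|_2\le3n$ always, (16) follows.

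Return to the original $\xi$. Let $\mu$ be the posterior, let $S=\int P_\pi\,d\mu$, and put $\tilde\xi=Y/\theta-\mathbb EX$. Given $(X,Z,\sigma)$, the entries of $\tilde\xi-\xi$ are independent, centered and bounded by $2/\theta$. Therefore
$$N\rho=\mathbb E\langle Z,P_\sigma\tilde\xi\rangle=\mathbb E\langle Z,S\tilde\xi\rangle\le\sqrt N\,\mathbb E\|S\xi\|_2+\mathbb E\max_\pi\langle Z,P_\pi(\tilde\xi-\xi)\rangle.$$
The last term is the expected maximum of $n!$ sub-Gaussian variables, and it is $O(\sqrt{Nn\ln n}/\theta)$.

Finally, $\|S\|_F^2$ is the expected number of pairs $e$ with $\pi e=\pi'e$, for independent $\pi,\pi'\sim\mu$. This number is at most $N\,\mathrm{ov}(\pi,\pi')+n/2$. Sampling from $\mu$ is an attack, so $\mathbb E\|S\|_F^2\le N\gamma+n/2$. Together with (16), this proves (i).

**(ii)** Use the orbits from the symmetrization mechanism, with $k\to\infty$ and $k=o(n)$. On each orbit $O$, publish the sign of $\sum_{f\in O}\xi_f$, and publish $0$ elsewhere. By the central limit theorem,
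$$\mathbb E\Big|\sum_{f\in O}\xi_f\Big|\ge(1-o(1))\sqrt{2vk/\pi}$$
uniformly over the $(1-o(1))N/k$ orbits. The retained covariance is thus at least $(1-o(1))\sqrt{2v/(\pi k)}$. By the proof of Proposition 1, the exposure is at most $(1+o(1))/k$. A suitable choice $k=(1-o(1))\,2v/(\pi\rho^2)$ proves (ii). ∎
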